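\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bR}{\mathbf{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\title{A Short Proof of the Guarantee for\\ Empirical Domain Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust optimization protects a data-driven decision against estimation error, at a price set by the scale of an uncertainty ellipsoid.
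For $K$ constraints, $n$ samples and confidence $1-\delta$, Yabe and Maehara gave an algorithm whose scale is asymptotically at most $\chi_1^{-1}(1-\delta/K)/\sqrt n$, whatever the dimension of the parameter.
We give a short proof of its guarantee, including the finite-sample part, under a weaker condition on $n$.
The proof attaches one number, a margin, to each decision, and controls the estimation error on one greedily chosen set.
The printed theorem omits a factor of two and two regularity conditions, all of which enter its original proof.
We prove the theorem with these restored, and show that it is false without them.
\end{abstract}

\section{Introduction}\label{secIntro}
\subsection{Problem Setting}
A decision based on data has to respect constraints that are known only approximately.
We wish to minimize $f(x)$ over $x\in\cX\subseteq\bR^m$ subject to $g_k(x,\theta^*)\ge0$ for $k=1,\dots,K$.
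Here $g_k(x,\theta)=\theta^\top v_k(x)$, and the maps $v_k:\cX\to\bR^d$ are not all identically zero.
We observe $n$ i.i.d.\ samples with unknown mean $\theta^*$ and covariance $\Sigma^*\succ O$.
Their empirical mean and covariance (with divisor $n$) are $\hat\theta_n$ and $\hat\Sigma_n$.

Put $r_k(x;\Sigma):=(v_k(x)^\top\Sigma v_k(x))^{1/2}$.
With an ellipsoid of scale $\lambda\ge0$, the robust counterpart~\cite{BEN} is
\begin{align}
\min_{x\in\cX} f(x)\quad\text{s.t.}\quad g_k(x,\theta)\ge\lambda r_k(x;\Sigma),\quad k=1,\dots,K. \label{robust}
\end{align}
Its solution is denoted by $\hat x_n(\lambda)$ for $(\theta,\Sigma)=(\hat\theta_n,\hat\Sigma_n)$, and by $x^*(\lambda)$ for $(\theta^*,\Sigma^*)$.
As in~\cite{YM}, we take measurability for granted, and suppose that the true problem is feasible and that feasible problems attain their minima.
An infeasible problem has value $\infty$.
The function $F(\lambda):=f(x^*(\lambda))$ is nondecreasing.

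Let $f^*$ equal $f$ on the true feasible set and $\infty$ elsewhere.
Given $\delta\in(0,1)$, a data-dependent scale $\hat\lambda$ is judged by $\VaR_\delta[f^*(\hat x_n(\hat\lambda))]$, where $\VaR_\delta$ is the $(1-\delta)$-quantile.
Throughout, the $u$-quantile of $T$ is $\inf\{t\mid\Prob(T\le t)\ge u\}$, and $\chi_d$ is the distribution function of the length of a standard normal vector in $\bR^d$.

\subsection{Existing Approach}
A confidence ellipsoid for $\theta^*$ has scale $\lambda$ of order $\sqrt{d/n}$, and gives the bound $F(2\lambda)$ on the value-at-risk \cite[Proposition 2]{YM}.
Yabe and Maehara \cite[Theorem 20]{YM} remove the dimension from the leading term.
They use a conservative scale to cut $\cX$ down to a random set $\hat\cY$, and then calibrate the final scale on $\hat\cY$ alone.

Their analysis develops two comparison lemmas for robust optima, a conic description of the tolerable errors, and a calculus of quantiles for both the true and the normal distribution.
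It then encloses each of four random objects (two scales, an optimal value and $\hat\cY$) between two deterministic sequences.
One step also needs more argument than it receives.
The deterministic set placed inside $\hat\cY$ consists of truly feasible points, so the assertion that it contains $\hat x_n(\hat\lambda)$ already includes the feasibility to be proved.

\subsection{Our Approach and Results}
We give a direct proof of the following statement.
\begin{thm}[Informal version of Theorem~\ref{thmMain}]
The output $\hat\lambda$ of the algorithm of Yabe and Maehara is at most a deterministic $\overline\lambda_n$ with probability at least $1-\delta$, and
\begin{align*}
\VaR_\delta[f^*(\hat x_n(\hat\lambda))]\le f(x^*(2\overline\lambda_n)).
\end{align*}
If the true optimum is unique and regular, then $\lim_{n\to\infty}\sqrt n\,\overline\lambda_n\le\chi_1^{-1}(1-\delta/K)$.
\end{thm}

This differs from the printed statement in two ways, and both changes are forced.
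First, \cite[Theorem 20]{YM} has $x^*(\overline\lambda_n)$ on the right, although its proof arrives at $x^*((2+o(1))\overline\lambda_n)$.
No algorithm achieves the printed bound (Proposition~\ref{propTwo}).
Second, the passage to the limit in~\cite{YM} relies on two regularity conditions that are not stated there.
Neither can be omitted (Proposition~\ref{propReg}).
The algorithm is that of~\cite{YM}, with the misprints listed in Remark~\ref{rmkMisprints} corrected.

The proof rests on two devices.

\subsubsection{Margins}
The margin of a decision is the largest scale at which it satisfies the robust constraints.
Estimation moves the margin by at most a seminorm of $\hat\theta_n-\theta^*$.
This triangle inequality replaces both comparison lemmas.
The conic description is not needed either, because a ball of a seminorm is convex.

\subsubsection{Greedy Subspace Selection}
We go through the decisions in decreasing order of true margin.
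A decision is accepted if its margin is large enough compared with the error quantile of the set accepted so far, itself included.
When the error on the accepted set is within its quantile, this set survives the reduction.
It then contains $\hat x_n(\hat\lambda)$, unless $\hat\lambda$ is large enough to cover the error on all of $\cX$.
Hence a single event, and a single use of the multivariate normal approximation, give both feasibility and the objective bound.
We need no quantiles of the true distribution, and the implicit threshold $n_0$ of~\cite{YM} gives way to a weaker explicit inequality.

\subsection{Related studies}
The closest work is~\cite{YM}, and we know of no other proof of its theorem.
From it we take the algorithm, the use of Bentkus's theorem, the entrywise treatment of the covariance, the Hoeffding bound for the simulation, and the shrinking outer set that yields the limit.
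The method originates in the same authors' study of risk minimization~\cite{YM19}.

Comparing a screened random set with a deterministic subset is a familiar argument in statistics.
See the two-step tests for moment inequalities of Romano, Shaikh and Wolf~\cite{RSW} and of Chernozhukov, Chetverikov and Kato~\cite{CCK}, and the locally simultaneous inference of Zrnic and Fithian~\cite{ZF}.
Applied directly, that argument would need the reduction to tolerate a constraint violation of twice the first-step scale.
The algorithm of~\cite{YM} tolerates only about half as much, and the greedy selection shows that this suffices.
The nearest idea known to us is the zoom test~\cite{ZF24}, which determines an active set together with its own critical value.

Other ways of weakening the dependence on dimension are validation along a solution path~\cite{LQ} and Bayesian ambiguity sets~\cite{Gupta}.

\section{Preliminary}\label{secPre}
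\subsection{Technical lemmas}
We use four classical inequalities, and no lemma of~\cite{YM}.

\begin{lem}[Hoeffding~\cite{Hoeffding}]\label{lemHoeffding}
The frequency of an event in $Q$ independent trials exceeds its probability by $t>0$ or more with probability at most $e^{-2Qt^2}$.
The same holds for falling short by $t$ or more.
\end{lem}

\begin{lem}[Anderson~\cite{Anderson}]\label{lemAnderson}
If $O\preceq\Sigma_1\preceq\Sigma_2$, then every convex set $C=-C$ has at least as much mass under $\cN(0,\Sigma_1)$ as under $\cN(0,\Sigma_2)$.
\end{lem}

\begin{lem}[Bentkus~\cite{Bentkus}]\label{lemBentkus}
Let $\xi^1,\dots,\xi^n\in\bR^d$ be i.i.d.\ with mean $0$, covariance $I_d$ and $\rE\|\xi^1\|_2^3\le\tau$.
On every convex set, the law of $n^{-1/2}\sum_i\xi^i$ differs from $\cN(0,I_d)$ by at most $400d^{1/4}\tau/\sqrt n$.
\end{lem}

\begin{lem}[Nagaev~\cite{Nagaev}, Paditz~\cite{Paditz}]\label{lemNagaev}
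If $W_1,\dots,W_n$ are i.i.d.\ with mean $0$ and variance $\sigma^2>0$, then for $t>0$,
\begin{align*}
\Prob\Bigl(\Bigl|\sum_iW_i\Bigr|>t\sigma\sqrt n\Bigr)\le1-\chi_1(t)+\frac{64\,\rE|W_1|^3}{\sigma^3t^3\sqrt n}.
\end{align*}
\end{lem}
The last lemma is the nonuniform Berry--Esseen bound with constant $32$, applied to both tails; see also \cite[Section 3]{Pinelis}.

\subsection{Estimation accuracy}
The moment assumption of~\cite{YM} is in force throughout.
\begin{assump}\label{assumpMoment}
For a sample $\theta$, let $\xi=\Sigma^{*-1/2}(\theta-\theta^*)$.
We know constants $\tau\ge\rE\|\xi\|_2^3$ and $\tau'\ge\max_j\rE\xi_j^6$.
\end{assump}
Necessarily $\tau,\tau'\ge1$.
Suppressing the dependence on $n$, put
\begin{gather*}
\alpha:=\frac{\delta}{\sqrt n},\qquad
\beta:=\frac{400d^{1/4}\tau}{\sqrt n},\qquad
\zeta:=\frac{400\tau'}{\sqrt n},\qquad
p:=1-\delta+2d^2\zeta+4\beta+\alpha,\\
z:=\chi_1^{-1}(1-\zeta),\qquad
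\eta:=\frac{d\,\tau'^{1/3}z}{\sqrt n},\qquad
\kappa:=\frac{1+\eta}{1-\eta},\qquad
\rho:=\kappa^{1/3}.
\end{gather*}
From now on we assume
\begin{align}
p+\beta<1, \label{condN}
\end{align}
which is our only condition on $n$.
It gives $\zeta<1/(2d^2)$, so $z>2/3$.
Markov's inequality gives $z\le\zeta^{-1/2}$, whence $\eta\le d\sqrt\zeta/400<1/400$.
In particular $\kappa\to1$ as $n\to\infty$.

\begin{lem}\label{lemCov}
With probability at least $1-2d^2\zeta$,
\begin{align}
\rho^{-2}\Sigma^*\preceq\hat\Sigma_n\preceq\rho^2\Sigma^*. \label{cov}
\end{align}
\end{lem}

\section{Probability Evaluation}\label{secSample}
\subsection{Seminorms and margins}
For $\cY\subseteq\cX$, define a seminorm on $\bR^d$ by
\begin{align*}
\|w\|_{\cY,\Sigma}:=\sup\Bigl\{\frac{|w^\top v_k(y)|}{r_k(y;\Sigma)}\Bigm| y\in\cY,\ 1\le k\le K,\ r_k(y;\Sigma)>0\Bigr\},\qquad\sup\emptyset:=0.
\end{align*}
We omit $\Sigma$ when it is $\Sigma^*$, and write $\|w\|_y$ when $\cY=\{y\}$.
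For $u\in(0,1)$, let $q(u,\cY)$ be the $u$-quantile of $\|G\|_\cY$, where $G\sim\cN(0,\Sigma^*/n)$.
It is finite and nondecreasing in $\cY$.
We abbreviate $q(\cY):=q(p,\cY)$.

The true and empirical \emph{margins} of $y$, with values in $[-\infty,\infty]$, are
\begin{align*}
h(y)&:=\sup\{t\in\bR\mid g_k(y,\theta^*)\ge t\,r_k(y;\Sigma^*)\text{ for all }k\},\\
\hat h(y)&:=\sup\{t\in\bR\mid g_k(y,\hat\theta_n)\ge t\,r_k(y;\Sigma^*)\text{ for all }k\}.
\end{align*}
Thus $y$ is truly feasible exactly when $h(y)\ge0$, and $F(t)=\min\{f(y)\mid h(y)\ge t\}$.
With $\Delta:=\hat\theta_n-\theta^*$, linearity gives
\begin{align}
h(y)-\|\Delta\|_y\le\hat h(y)\le h(y)+\|\Delta\|_y. \label{triangle}
\end{align}
Under \eqref{cov}, the numbers $r_k(y;\hat\Sigma_n)$ and $r_k(y;\Sigma^*)$ are within a factor $\rho$ of each other.
So for $\lambda\ge0$,
\begin{align}
\hat h(y)\ge\rho\lambda&\ \Longrightarrow\ g_k(y,\hat\theta_n)\ge\lambda r_k(y;\hat\Sigma_n)\text{ for all }k\ \Longrightarrow\ \hat h(y)\ge\lambda/\rho, \label{plus}\\
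\hat h(y)\ge-\lambda/\rho&\ \Longrightarrow\ g_k(y,\hat\theta_n)\ge-\lambda r_k(y;\hat\Sigma_n)\text{ for all }k\ \Longrightarrow\ \hat h(y)\ge-\rho\lambda. \label{minus}
\end{align}

\subsection{Sampling algorithm}
Algorithm~\ref{algoSample} is the simulation routine of~\cite{YM} in this notation.

\begin{algorithm}[ht]
\caption{Estimation of $\sqrt n\,q(u,\cY)$}\label{algoSample}
\begin{algorithmic}[1]
\REQUIRE A level $u\in(0,1-\beta)$ and a set $\cY\subseteq\cX$
\STATE Draw $Q=\lceil2\beta^{-2}\log(2/\alpha)\rceil$ fresh independent vectors $G_i\sim\cN(0,\hat\Sigma_n)$.
\STATE Set $a=\chi_1^{-1}(u)$ and $b=\chi_d^{-1}(u)$.
\WHILE{$b-a\ge1/\sqrt n$}
\STATE Let $t=(a+b)/2$. If $\|G_i\|_{\cY,\hat\Sigma_n}\le t$ for at least $(u+\beta/2)Q$ indices $i$, set $b=t$. Otherwise set $a=t$.
\ENDWHILE
\STATE Output $b$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lemSample}
The output $b$ never exceeds $\chi_d^{-1}(u)$.
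Given $\cY$ and data satisfying \eqref{cov}, with probability at least $1-\alpha$,
\begin{align}
\rho^{-2}q(u,\cY)\le\frac b{\sqrt n}\le\max\Bigl\{\rho^2q(u+\beta,\cY),\ \frac{\chi_1^{-1}(u)}{\sqrt n}\Bigr\}+\frac1n. \label{sample}
\end{align}
\end{lem}

\section{Empirical Domain Reduction}\label{secReduction}
\subsection{Two-step domain reduction algorithm}
Algorithm~\ref{algoReduction} is the procedure of~\cite{YM}.
Lines 1--4 discard decisions that are clearly too costly or clearly infeasible, and Lines 5--6 calibrate the scale on the rest.

\begin{algorithm}[ht]
\caption{The scale $\hat\lambda$ of Yabe and Maehara}\label{algoReduction}
\begin{algorithmic}[1]
\STATE Let $\dot\mu$ be the output of Algorithm~\ref{algoSample} on $(1-2\beta,\cX)$.
\STATE Set $\hat\mu=\kappa\dot\mu/((1-\eta)\sqrt n)$.
\STATE Set $\hat w=f(\hat x_n(3\hat\mu))$.
\STATE Set $\hat\cY=\{y\in\cX\mid f(y)\le\hat w,\ g_k(y,\hat\theta_n)\ge-\hat\mu\,r_k(y;\hat\Sigma_n)/(1-\eta)\text{ for all }k\}$.
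\STATE Let $\dot\lambda$ be the output of Algorithm~\ref{algoSample} on $(p,\hat\cY)$.
\STATE Output $\hat\lambda=\kappa\dot\lambda/\sqrt n$.
\end{algorithmic}
\end{algorithm}

\begin{rmk}\label{rmkMisprints}
In four places the printed algorithms of~\cite{YM} disagree with the proofs given there, and we follow the proofs.
The printed $\eta$ evaluates $\chi_1^{-1}$ at $1$; ours corresponds to the failure probability $2d^2\zeta$ used in the proof.
The branches of the bisection are printed in reverse.
The constant in $Q$ is printed as $1/8$, whereas the Hoeffding step requires $2$.
Finally, Line 6 is printed with the factor $(1-n^{-1/2})^{-1}$, whereas the proof uses $\kappa$.
\end{rmk}

\subsection{Theoretical analysis}
Let $\cY^*(w,t):=\{y\in\cX\mid f(y)\le w,\ h(y)\ge-t\}$ be the population version of the reduced domain.
The following conditions are used only for the limit.
\begin{assump}\label{assumpReg}
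(a) Every neighborhood of $x^*(0)$ contains $\cY^*(F(0)+\varepsilon,\varepsilon)$ for all small $\varepsilon>0$.

(b) $F(t)\to F(0)$ as $t\downarrow0$.

(c) Each $v_k$ is continuous and nonzero at $x^*(0)$.
\end{assump}
Condition (a) spells out the hypothesis $\lim_{\varepsilon\downarrow0}\cY^*(F(0)+\varepsilon,\varepsilon)=\{x^*(0)\}$ of \cite[Theorem 20]{YM}.
The proof there uses (b) to shrink its outer set to $x^*(0)$, and (c) to pass to the limit in the quantile.

Define
\begin{align*}
M&:=2\chi_d^{-1}(1-2\beta)/\sqrt n,\qquad\overline\cY_n:=\cY^*(F(4M),2M),\\
\overline\lambda_n&:=\kappa^2\Bigl(\max\Bigl\{q(p+\beta,\overline\cY_n),\ \frac{\chi_1^{-1}(p)}{\sqrt n}\Bigr\}+\frac1n\Bigr).
\end{align*}

\begin{thm}\label{thmMain}
(i) Let $n$ satisfy \eqref{condN}.
With probability at least $1-\delta$, the output of Algorithm~\ref{algoReduction} satisfies $\hat\lambda\le\overline\lambda_n$, the solution $\hat x_n(\hat\lambda)$ is truly feasible if it exists, and its value is at most $F(2\overline\lambda_n)$.
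In particular,
\begin{align*}
\VaR_\delta[f^*(\hat x_n(\hat\lambda))]\le f(x^*(2\overline\lambda_n)).
\end{align*}

(ii) Under Assumption~\ref{assumpReg}, $\sqrt n\,\overline\lambda_n$ converges, and
\begin{align*}
\lim_{n\to\infty}\sqrt n\,\overline\lambda_n\le\chi_1^{-1}(1-\delta/K).
\end{align*}
\end{thm}

The theorem covers every $n\ge n_0$ in the sense of~\cite{YM}.
Indeed, $n_0$ is the least $n$ with $\kappa^2q(p,\cX)+\kappa/n\le q(1-2\beta,\cX)$.
This forces $p+2\beta<1$ at $n_0$, and $p+2\beta$ decreases with $n$.

The set on which we control the error comes from the following deterministic lemma.
\begin{lem}[Greedy selection]\label{lemGreedy}
For every $\cD\subseteq\cX$ and $0<\mu<\mu'$, there is a set $\cY\subseteq\cD$ such that

(i) $q(\cY)\le h(y)+\mu'$ for every $y\in\cY$;

(ii) every $y\in\cD$ with $q(\cY\cup\{y\})\le h(y)+\mu$ belongs to $\cY$.
\end{lem}
We apply it with $\mu$ a bound for the error on all of $\cX$.
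Property (i) makes $\cY$ survive the reduction, and property (ii) puts the relevant optimal solutions in $\cY$.

\section{Necessity of the Corrections}\label{secExamples}
The proof of Theorem~\ref{thmMain} does not use this section.
We first show that the factor $2$ is optimal for $K=1$, for any method of choosing a decision.
\begin{prop}\label{propTwo}
Let $\cX=[-1,1]$, $f(x)=x$, $K=1$ and $g_1(x,\theta)=\theta_1x-\theta_2$, with samples from $\cN((1,a)^\top,I_2)$.
Assumption~\ref{assumpReg} holds for every $|a|<1$.
Let $\hat x_n$ be any, possibly randomized, function of the samples, and let $c\ge0$.
Suppose that for every $|a|<1$ there are $t_n\ge0$ with $\limsup_n\sqrt n\,t_n\le c$ and $\VaR_\delta[f^*(\hat x_n)]\le F(t_n)$ for all large $n$.
Then $c\ge2\chi_1^{-1}(1-\delta)$.
\end{prop}
Uniqueness of the optimum alone does not give a dimension-free bound, with any factor.
\begin{prop}\label{propReg}
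Delete from Assumption~\ref{assumpReg} either (b), or the continuity in (c), or the nonvanishing in (c).
For every $d\ge3$ there is then an instance with $K=2$ that satisfies the remaining conditions, has $F(t)=t+o(t)$ as $t\downarrow0$, and on which Algorithm~\ref{algoReduction} gives
\begin{align*}
\liminf_{n\to\infty}\sqrt n\,\VaR_\delta[f^*(\hat x_n(\hat\lambda))]\ge\chi_{d-2}^{-1}(1-\delta)-\chi_2^{-1}(\delta)
\end{align*}
whenever the right side is positive.
The right side tends to infinity with $d$.
\end{prop}

\section{Concluding remarks}
Once the covariance and the simulation are under control, the guarantee for empirical domain reduction follows from a triangle inequality for margins and one greedy selection.
The finite-sample bound needs no convexity, continuity or uniqueness.
Regularity at the optimum serves only to identify the limiting scale.

\appendix
\section{Proofs}
\subsection{Proofs for Sections~\ref{secPre} and~\ref{secSample}}
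\begin{proof}[Proof of Lemma~\ref{lemCov}]
Each entry $W$ of $\xi\xi^\top-I_d$ has mean $0$ and satisfies $\rE|W|^3\le\tau'$.
Off the diagonal this is the Cauchy--Schwarz inequality, and on it we use $|x-1|^3\le x^3-x+1$ for $x\ge0$.
So $W$ has standard deviation $\sigma\le\tau'^{1/3}$.
By Lemma~\ref{lemNagaev} with $t=\tau'^{1/3}z/\sigma\ge z$, its sample mean exceeds $\eta/d$ in absolute value with probability at most
$\zeta+64/(z^3\sqrt n)\le\zeta+216/\sqrt n$.
(If $\sigma=0$, this is trivial.)
By Markov's inequality, the sample mean $\bar\xi$ has $\|\bar\xi\|_2^2>\eta/4$ with probability at most $4d/(n\eta)\le6/\sqrt n$.

These $d^2+1$ events have total probability at most $2d^2\zeta$.
Outside them, the matrix
\begin{align*}
\Sigma^{*-1/2}\hat\Sigma_n\Sigma^{*-1/2}-I_d=\frac1n\sum_i(\xi^i\xi^{i\top}-I_d)-\bar\xi\bar\xi^\top
\end{align*}
has Frobenius norm at most $5\eta/4$.
This gives \eqref{cov}, since $\rho^2\ge1+4\eta/3\ge(1-5\eta/4)^{-1}$ for $\eta\le1/20$.
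\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemSample}]
The first claim holds because $b$ never increases.
Let $\hat q(u)$ be the $u$-quantile of $\|G_1\|_{\cY,\hat\Sigma_n}$, and let $e$ be the empirical $(u+\beta/2)$-quantile of the $Q$ simulated values.
Apply Lemma~\ref{lemHoeffding} to the events that a value is below $\hat q(u)$ and that it is at most $\hat q(u+\beta)$.
It gives $\hat q(u)\le e\le\hat q(u+\beta)$ with probability at least $1-2e^{-Q\beta^2/2}\ge1-\alpha$.

At termination, $b$ is either at least $e$ or equal to $\chi_d^{-1}(u)$, and $\chi_d^{-1}(u)\ge\hat q(u)$ by the Cauchy--Schwarz inequality.
Likewise, $a$ is either below $e$ or equal to $\chi_1^{-1}(u)$.
Hence
\begin{align*}
\hat q(u)\le b\le\max\{\hat q(u+\beta),\chi_1^{-1}(u)\}+1/\sqrt n.
\end{align*}
By \eqref{cov}, replacing $\hat\Sigma_n$ by $\Sigma^*$ in the seminorm changes each quantile by a factor between $1/\rho$ and $\rho$.
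By Lemma~\ref{lemAnderson}, so does the same replacement in the law of $G_1$.
Thus $\hat q(\cdot)$ is within a factor $\rho^2$ of $\sqrt n\,q(\cdot,\cY)$.
\end{proof}

\subsection{Proofs for Section~\ref{secReduction}}
\begin{proof}[Proof of Lemma~\ref{lemGreedy}]
Discard the points with $h(y)+\mu<0$, which cannot meet the condition in (ii).
For the others, let $c(y)$ be $\min\{h(y)+\mu,q(\cX)\}$ rounded up to a multiple of $\mu'-\mu$.
As $c$ takes finitely many values, we can well-order the points so that $c$ is nonincreasing.
Define $\cY$ by recursion along this order: accept $y$ if and only if
\begin{align*}
q(\{y\}\cup\{\text{points accepted before }y\})\le c(y).
\end{align*}
Property (ii) follows from the monotonicity of $q$.

For (i), let $y\in\cY$.
If $\cZ\subseteq\cY$ is a finite set containing $y$, and $y'$ is its last point, then $q(\cZ)\le c(y')\le c(y)$.
Since every subset of $\bR^d$ is separable, $\|\cdot\|_\cY$ is the pointwise limit of $\|\cdot\|_{\cZ_j}$ for some increasing sequence of such sets.
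Therefore $\Prob(\|G\|_\cY\le c(y))=\lim_j\Prob(\|G\|_{\cZ_j}\le c(y))\ge p$, and so $q(\cY)\le c(y)\le h(y)+\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $\cY$ be the deterministic set given by Lemma~\ref{lemGreedy} for
\begin{align*}
\mu:=q(1-2\beta,\cX)>0,\qquad\mu':=\mu/(1-\eta),\qquad\cD:=\{y\in\cX\mid f(y)\le F(2\mu')\}.
\end{align*}

\emph{The event.}
The conditions
\begin{align}
\|\Delta\|_\cX\le\mu,\qquad\|\Delta\|_\cY\le q(\cY) \label{event}
\end{align}
describe a convex set with mass at least $p-2\beta$ under $\cN(0,\Sigma^*/n)$.
By Lemma~\ref{lemBentkus}, they hold with probability at least $p-3\beta$.
We work on the event that \eqref{event} and \eqref{cov} hold and that both calls of Algorithm~\ref{algoSample} satisfy \eqref{sample}.
Its probability is at least $p-3\beta-2d^2\zeta-2\alpha=1-\delta+\beta-\alpha\ge1-\delta$.

\emph{The reduced domain.}
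Lemma~\ref{lemSample}, $\kappa=\rho^3$ and $\eta<1/400$ give
\begin{align*}
\mu\le\mu'\le\hat\mu/\rho\le\rho\hat\mu/(1-\eta)\le M.
\end{align*}
By \eqref{triangle} and \eqref{plus}, every point feasible in Line 3 has $h\ge3\mu'-\mu\ge2\mu'$, and every point with $h\ge4M$ is feasible there.
So $F(2\mu')\le\hat w\le F(4M)$.
Now \eqref{triangle} and \eqref{minus} yield
\begin{align}
\{y\in\cD\mid\hat h(y)\ge-\mu'\}\subseteq\hat\cY\subseteq\overline\cY_n. \label{inclusion}
\end{align}
Put $s:=\hat\lambda/\rho$ and $t:=(1+\rho^2)s$.
By \eqref{sample} and \eqref{inclusion}, we have $q(\hat\cY)\le s$ and $\rho^2s\le\overline\lambda_n$.
Hence $\hat\lambda\le\overline\lambda_n$ and $t\le2\overline\lambda_n$.

\emph{The error at the relevant points.}
We claim that
\begin{align}
\|\Delta\|_y\le s\quad\text{whenever $f(y)\le F(t)$ and either $h(y)\ge0$ or $\hat h(y)\ge s$.} \label{claim}
\end{align}
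If $s\ge\mu$, this follows from \eqref{event}.
Let $s<\mu$.
Then $t\le(1+\kappa)\mu=2\mu'$, so $y\in\cD$.
In both cases of \eqref{claim}, inequality \eqref{triangle} gives $h(y)\ge s-\mu$ and $\hat h(y)\ge-\mu$.
By Lemma~\ref{lemGreedy}(i), every $y'\in\cY$ has $\hat h(y')\ge h(y')-q(\cY)\ge-\mu'$.
Thus $\cY\cup\{y\}\subseteq\hat\cY$ by \eqref{inclusion}, and
\begin{align*}
q(\cY\cup\{y\})\le q(\hat\cY)\le s\le h(y)+\mu.
\end{align*}
Lemma~\ref{lemGreedy}(ii) shows that $y\in\cY$.
Therefore $\|\Delta\|_y\le q(\cY)\le s$, as claimed.

\emph{Proof of (i).}
If $F(t)<\infty$, apply \eqref{claim} to $x^*(t)$.
It gives $\hat h(x^*(t))\ge t-s=\rho\hat\lambda$, so $x^*(t)$ is feasible for the empirical problem with scale $\hat\lambda$, by \eqref{plus}.
Hence $f(\hat x_n(\hat\lambda))\le F(t)\le F(2\overline\lambda_n)$, which is trivially true also if $F(t)=\infty$.
If $\hat x_n(\hat\lambda)$ exists, it has $\hat h\ge s$ by \eqref{plus}.
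So \eqref{claim} applies to it too, and $h(\hat x_n(\hat\lambda))\ge s-s=0$.

\emph{Proof of (ii).}
Markov's inequality gives $M\le2\sqrt{d/(2\beta n)}\to0$.
The sets $\overline\cY_n$ contain $x^*(0)$, and they shrink to it by Assumption~\ref{assumpReg}(a),(b).
Let $N\sim\cN(0,\Sigma^*)$.
By (c), $\|N\|_{\overline\cY_n}$ converges pointwise to $T:=\|N\|_{x^*(0)}$.
The distribution function of $T$ is strictly increasing on $[0,\infty)$, and $p+\beta\to1-\delta$.
Hence $\sqrt n\,q(p+\beta,\overline\cY_n)$ converges to the $(1-\delta)$-quantile $c$ of $T$.
As $T$ is the largest absolute value of $K$ standard normal variables, the union bound gives
$\chi_1^{-1}(1-\delta)\le c\le\chi_1^{-1}(1-\delta/K)$.
Since $\kappa\to1$, we conclude that $\sqrt n\,\overline\lambda_n\to c$.
\end{proof}

\subsection{Proofs for Section~\ref{secExamples}}
\begin{proof}[Proof of Proposition~\ref{propTwo}]
For $|a|<1$, the margin $h(x)=(x-a)/\sqrt{1+x^2}$ is strictly increasing on $\cX$.
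So $F(t)=a+t\sqrt{1+a^2}+o(t)$, and Assumption~\ref{assumpReg} holds.
Fix $\varepsilon\in(0,1)$ and put $L:=(c+\varepsilon)\sqrt{1+\varepsilon^2}$.
For each $|a|\le\varepsilon$, the event $a\le\hat x_n\le a+L/\sqrt n$ has probability at least $1-\delta$ for all large $n$.

We use the standard device of averaging over a prior, here $a\sim\cN(0,\sigma^2)$.
Given the samples and the randomization, $a$ is normal with variance $1/(n+\sigma^{-2})$.
The event confines $a$ to an interval of length $L/\sqrt n$, so its probability is at most $\chi_1\bigl(\tfrac L2\sqrt{1+1/(n\sigma^2)}\bigr)$.
By Fatou's lemma, $(1-\delta)\Prob(|a|\le\varepsilon)\le\chi_1(L/2)$.
Letting $\sigma\to0$ and then $\varepsilon\to0$ gives $1-\delta\le\chi_1(c/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propReg}]
Let $e_1,\dots,e_d$ be the standard basis, and let the samples be $\cN(e_1,I_d)$.
Take decisions $(x,y)\in[-1,1]\times\bR^{d-2}$ with $\|y\|_2\le1$, and
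\begin{align*}
f=x+\|y\|_2^2,\qquad v_1=(x,-1,0),\qquad v_2=(0,0,y).
\end{align*}
The optimum is $(0,0)$, and $F(t)=t/\sqrt{1-t^2}$ for small $t$.
Only the nonvanishing in (c) fails.
To violate only the continuity, take instead $v_2=(0,0,y/\|y\|_2)$ for $y\ne0$ and $v_2=e_1$ for $y=0$.
To violate only (b), add to the first instance an isolated point with $f=-2$ and $v_1=v_2=e_2$.
Neither change affects $F(t)$ for small $t>0$.

We derived \eqref{inclusion} and $q(\hat\cY)\le s$ without the second condition in \eqref{event}, so they hold with probability tending to $1$.
On that event $\hat\cY$ contains $(0,y)$ for all small $y$, whence $\sqrt n\,s\ge C:=\chi_{d-2}^{-1}(1-\delta)$.
Let $R:=\sqrt n\,\|(\Delta_1,\Delta_2)\|_2$, which has distribution function $\chi_2$.
If $R<C$, the first empirical constraint excludes the isolated point and forces $x/\sqrt{1+x^2}\ge(C-R)/\sqrt n$.
Then $\sqrt n\,f^*(\hat x_n(\hat\lambda))\ge C-R$.
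So for $0\le w<C-\chi_2^{-1}(\delta)$,
\begin{align*}
\limsup_{n\to\infty}\Prob\bigl(\sqrt n\,f^*(\hat x_n(\hat\lambda))\le w\bigr)\le\Prob(R\ge C-w)<1-\delta,
\end{align*}
which proves the bound.
\end{proof}

\end{document}
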